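# Totally Dual Integral Systems without the Duality Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Giles and Pulleyblank proved that a rational polyhedron with an integer point in every nonempty face is defined by a totally dual integral system with integer right-hand side. We give a short proof from the definitions, which also yields an integer matrix. Tight rows are subtracted from an objective vector for as long as a fixed optimal point stays optimal, and the directions that block further subtraction bound what remains. The proof does not use linear programming duality, Farkas' lemma, the Minkowski–Weyl theorem, or any quoted result on Hilbert bases.

## 1. INTRODUCTION

A finite rational system $Ax\le b$ is *totally dual integral* (TDI) if, whenever $c$ is an integer vector and $\max\{cx: Ax\le b\}$ is attained, the dual program

$$\min\{yb:\ yA=c,\ y\ge 0\}$$

has an integer optimal solution. The notion comes from Edmonds and Giles [3], as does the following result, which we quote only as background.

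**THEOREM 1.1.** *If $Ax\le b$ is TDI and $b$ is integer, then $\{x:Ax\le b\}$ has an integer point in each nonempty face.*

Giles and Pulleyblank [4, Theorem 3.3] established the converse: every rational polyhedron with this property has a TDI description with integer right-hand side. They use duality and complementary slackness to find generators for the normal cone of each minimal face, and then take a finite integer basis of each cone. The treatment in [9, Theorem 22.6] has the same plan. The simplest earlier proof we know is the textbook one in [1, Chapter 4] and [2, Chapter 6]. It obtains an optimal dual solution from the duality theorem, splits it into integer and fractional parts, and checks that the fractional part is optimal for the objective it represents.

All these proofs first express the objective as a nonnegative real combination of rows, which takes the duality theorem or an equivalent such as Farkas' lemma. We show that this step can be omitted. The inequalities added to the system need only be valid and finite in number, and there is no need to derive them from the given ones. Our whole argument is about as long as the part of the textbook proof that follows the appeal to duality. Its only tools are orthogonal projection and the Cauchy–Schwarz inequality.

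Sec. 2 contains the one estimate we need, and Sec. 3 deduces the theorem. Subtracting tight rows from an objective is a familiar way to verify total dual integrality; see [7, Sec. 3.5] for a recent instance. The rounding that handles implicit equations is also classical, and appears in [4, Theorem 2.1]. The step we have not seen elsewhere is the direct bound on the remainder, in (1) and (2) below.

## 2. CONES DEFINED BY INTEGER INEQUALITIES

We write $zx$ for the inner product and $|z|$ for the Euclidean length. Fix $a_1,\dots,a_m\in\mathbb Z^n$, where $m\ge0$, and let

$$C=\{x\in\mathbb R^n:\ a_ix\ge0\text{ for }i=1,\dots,m\}.$$

Call a vector $z$ *good* if it is integer and $zx\ge 0$ for all $x\in C$.

By Farkas' lemma, the next statement is a form of the finiteness theorem of Gordan [5] and Hilbert [6]. We prove it directly. The idea is that if $C$ contains the unit ball about a point $p$, then every good vector $r$ satisfies $|r|\le rp$.

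**THEOREM 2.1.** *Every good vector is a sum of good vectors, each of length at most $|a_1|+\dots+|a_m|$.*

*Proof.* Let $H$ be the set of indices $i$ such that $a_ix=0$ for all $x\in C$, and let $I$ consist of the other indices.

Given a good vector $c$, subtract vectors $a_i$ with $i\in I$ one at a time, with repetition allowed, as long as some such subtraction leaves a good vector. This process stops. Indeed, for each $i\in I$ there is an $x\in C$ with $a_ix>0$. No subtraction increases the value at $x$, so $a_i$ is subtracted at most $cx/a_ix$ times.

Let $r$ be the good vector that remains. For $i\in I$ the vector $r-a_i$ is not good, so $0\le rx_i<a_ix_i$ for some $x_i\in C$. Scale $x_i$ so that $a_ix_i=|a_i|$, and put $p=\sum_{i\in I}x_i\in C$. Then

$$a_ip\ge|a_i|\quad(i\in I),\qquad 0\le rp\le\sum_{i\in I}|a_i|. \tag{1}$$

Write $r=w+\sum_{i\in H}\lambda_ia_i$, with real $\lambda_i$ and with $w$ orthogonal to $a_i$ for all $i\in H$. The point $|w|p-w$ lies in $C$: its product with $a_i$ is zero for $i\in H$, and is at least $|w||a_i|-a_iw\ge0$ for $i\in I$. Hence

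$$0\le r\bigl(|w|p-w\bigr)=|w|\bigl(rp-|w|\bigr), \tag{2}$$

and so $|w|\le rp\le\sum_{i\in I}|a_i|$.

The integer vector $s=r-\sum_{i\in H}\lfloor\lambda_i\rfloor a_i$ agrees with $r$ on $C$, so it is good, and

$$|s|\le|w|+\sum_{i\in H}|a_i|\le\sum_{i=1}^m|a_i|.$$

Now $c$ is the sum of $s$, copies of $a_i$ with $i\in I$, and copies of $\pm a_i$ with $i\in H$. All these vectors are good and satisfy the length bound. ∎

## 3. TDI SYSTEMS FOR INTEGER POLYHEDRA

A vector $z$ is *maximized at* a point $v$ of a polyhedron $P$ if $zx\le zv$ for all $x\in P$. In that case we write $h(z)=zv$. The points at which $z$ is maximized form a face of $P$, and $P$ is an *integer polyhedron* if it has an integer point in each nonempty face. In the following theorem $P$ need not be bounded, pointed or of full dimension.

**THEOREM 3.1** (Giles and Pulleyblank [4]). *Suppose that $A$ and $b$ are rational and that $P=\{x\in\mathbb R^n:Ax\le b\}$ is an integer polyhedron. Then $P$ is the solution set of a TDI system $A'x\le b'$ in which both $A'$ and $b'$ are integer.*

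One standard observation connects this with Sec. 2. Write the inequalities of the system as $a_ix\le b_i$, and for $v\in P$ put

$$C_v=\{x\in\mathbb R^n:\ a_ix\ge0\text{ for all }i\text{ with }a_iv=b_i\}.$$

**LEMMA 3.2.** *A vector $z$ is maximized at $v\in P$ if and only if $zx\ge0$ for all $x\in C_v$.*

*Proof.* If $u\in P$, then $v-u\in C_v$, which gives the "if" part. If $x\in C_v$, then $v-\varepsilon x\in P$ for small $\varepsilon>0$, which gives the "only if" part. ∎

*Proof of Theorem 3.1.* Clear denominators so that $A$ and $b$ are integer, and let $N$ be the sum of the lengths of the rows of $A$. Form $A'x\le b'$ by appending to $Ax\le b$ the inequality

$$zx\le h(z)$$

for each integer vector $z$ with $|z|\le N$ that is maximized at some point of $P$. There are finitely many such inequalities and all hold on $P$, so the new system defines $P$. Each $h(z)$ is an integer, because $z$ is maximized at an integer point.

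Let $c$ be an integer vector maximized at $v\in P$. By Lemma 3.2, the good vectors for the cone $C_v$ are exactly the integer vectors maximized at $v$. Theorem 2.1 therefore gives

$$c=z_1+\dots+z_k,$$

where each $z_j$ is integer, has length at most $N$, and is maximized at $v$. Thus each $z_jx\le z_jv$ is an appended inequality. Give each appended inequality a multiplier equal to the number of times it occurs in this list, and give the original rows multiplier zero. The resulting integer vector $y\ge0$ satisfies $yA'=c$ and $yb'=cv$. It is optimal, since every feasible dual solution $y'$ has $y'b'\ge y'A'v=cv$. ∎

For a reader who prefers to quote the duality theorem, the textbook argument can itself be trimmed by carrying the right-hand side through the rounding. With $A$, $b$ and $P$ integer, append the finitely many inequalities $(uA)x\le ub$ for which $0\le u\le 1$ and $(uA,ub)$ is integer. If an integer $c$ has a maximum on $P$, duality supplies $y\ge0$ with $(yA,yb)=(c,h(c))$, an integer vector. Then $u=y-\lfloor y\rfloor$ gives an appended row. Multiplier $1$ on that row and $\lfloor y\rfloor$ on the original rows form an integer dual solution of value $h(c)$. This variant saves the optimality check on the fractional part, but its idea is that of [1, 2, 4], and it still rests on the theorem that our proof avoids.

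Neither construction aims at a small system. Giles and Pulleyblank [4] asked about minimal TDI descriptions, and Schrijver [8] showed that a rational polyhedron of full dimension has a unique minimal one with integer left-hand sides.

## REFERENCES

1. M. Conforti, G. Cornuéjols, and G. Zambelli, *Integer Programming*, Graduate Texts in Mathematics 271, Springer, 2014.
2. W. J. Cook, W. H. Cunningham, W. R. Pulleyblank, and A. Schrijver, *Combinatorial Optimization*, Wiley, New York, 1998.
3. J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* 1:185–204 (1977).
4. F. R. Giles and W. R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra Appl.* 25:191–196 (1979).
5. P. Gordan, Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten, *Math. Ann.* 6:23–28 (1873).
6. D. Hilbert, Über die Theorie der algebraischen Formen, *Math. Ann.* 36:473–534 (1890).
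7. *Kernels in line multigraphs and stable matchings: hereditary integrality and total dual integrality*, preprint, arXiv:2612.32165 (2026).
8. A. Schrijver, On total dual integrality, *Linear Algebra Appl.* 38:27–32 (1981).
9. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
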